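# Logarithmically Many Mean-Variance Frontiers Approximately Solve Stochastic Linear Programs with Independent Symmetric Unimodal Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kojima and Kaneko showed that, for normal cost coefficients, one mean-variance frontier solves the P-model and the Kataoka model at all risk-averse parameter values. We extend this to costs that are sums of $k$ independent elliptical components, such as scalar factors. Their standardized marginals must be symmetric and unimodal, and belong to a fixed class that is uniformly square integrable and uniformly atomless. For each $\varepsilon>0$ we construct $O_\varepsilon(\log k)$ reweightings of the covariance matrix whose frontiers solve both models over the same range, with error $\varepsilon$ in probability. The weights do not depend on the means or on the feasible region.

Now let the coefficients be, up to sign and location, independent with a common law of finite variance, and let $\varepsilon$ be small. We show that order $\log k$ such reweightings are necessary for every atomless symmetric unimodal law other than the normal. For every law that is not symmetric and unimodal, no family of reweightings suffices and the approximation problem is NP-hard.

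AMS Subject Classifications: 90C15, 90C20, 90C31, 60E15, 68W25.

Key Words: Stochastic Linear Programming, Parametric Quadratic Programming, Unimodality, Portfolio Selection, Approximation Schemes.

## 1. Introduction.

We study the stochastic linear program

$$P0\qquad \text{maximize } \xi^Tx \ \text{ subject to }\ x\in X=\{x\in R^n: Ax\le b,\ x\ge0\},$$

in which $A$ and $b$ are fixed and

$$\xi=c+\eta_1+\dots+\eta_k .$$

The random vectors $\eta_i$ are independent and elliptical. That is, for every $x$ the variable $\eta_i^Tx$ has the law of $\sigma_i(x)\zeta_i$, where $\sigma_i(x)=(x^TV_ix)^{1/2}$, the matrix $V_i$ is positive semidefinite, and $\zeta_i$ has a law $F_i$ of variance one. A normal $\xi$ has this form with $k=1$. So does every factor model $\xi=c+\sum_i\zeta_il_i$ with independent symmetric factors of variance one, where $V_i=l_il_i^T$. We assume:

(1) $V_1+\dots+V_k$ is positive definite;

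(2) $\beta^*=\max\{c^Tx:x\in X\}$ exists;

(3) the $F_i$ belong to a fixed class $\mathcal F$ of symmetric unimodal laws of variance one such that

$$\lim_{a\to\infty}\sup_{\mathcal F}E[\zeta^2;|\zeta|>a]=0,\qquad \lim_{a\to0}\sup_{\mathcal F}\Pr\{|\zeta|\le a\}=0 .$$

A symmetric law is unimodal if its distribution function is concave on $(0,\infty)$. The two limits in (3) hold for any finite set of atomless symmetric unimodal laws of variance one. They also hold for the class $\mathcal F_B$ of all such laws whose density and third absolute moment are at most $B$.

For a weight vector $w>0$ put $V(w)=\sum_iw_iV_i$. Keeping the labels of Kojima and Kaneko [13], we consider three deterministic models:

$$P3(\alpha,w)\qquad \text{maximize } \alpha c^Tx-\tfrac12x^TV(w)x\ \text{ subject to } x\in X,$$

$$P4(\beta)\qquad \text{maximize } \Pr\{\xi^Tx\ge\beta\}\ \text{ subject to } x\in X,$$

$$P5(\gamma)\qquad \text{maximize } \theta\ \text{ subject to } \Pr\{\xi^Tx\ge\theta\}\ge\gamma,\ x\in X .$$

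The first is Markowitz's model [16] with the variance of each component rescaled. We call the set of its solutions for $\alpha\ge0$ the *frontier* of $w$. The second is the P-model, and the third is Kataoka's model [12].

A point $x\in X$ is an *$\varepsilon$-solution* of $P4(\beta)$ if its objective value is within $\varepsilon$ of the supremum. It is an $\varepsilon$-solution of $P5(\gamma)$ if it reaches the optimal value of $\theta$ with probability at least $\gamma-\varepsilon$. Neither the constraints nor the target level are relaxed.

The main result of [13], anticipated by Geoffrion [10], is that for normal $\xi$ the frontier of $w=(1,\dots,1)$ solves $P4(\beta)$ for every $\beta<\beta^*$ and $P5(\gamma)$ for every $\gamma\in(\frac12,1)$. We prove the following.

* Under (1)–(3) there is an explicit set $W$ of at most $C\lceil\log_22k\rceil$ weight vectors whose frontiers contain $\varepsilon$-solutions of all these problems. The constant $C$ depends only on $\varepsilon$ and $\mathcal F$. The set $W$ depends only on these and $k$. When $k=1$ the frontiers coincide and the error vanishes.
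* For any given instance, a number of randomly weighted frontiers that is independent of $k$ and $n$ suffices with high probability.
* For independent coefficients with a common atomless law of finite variance, up to sign and location, the classification is complete. For small $\varepsilon$, the number of weight vectors needed to serve all $X$ and $c$ is one if the law is normal and $\Theta(\log k)$ for every other symmetric unimodal law. For all remaining laws no family suffices.

The constant is large: for $\mathcal F_B$ we obtain $\log C=O(B^2\varepsilon^{-2}\log^2(B/\varepsilon))$. We do not claim that this dependence on $\varepsilon$ is optimal.

The extensions of [10, 13] known to us keep a single frontier. They treat elliptical laws [5, 17], certain skewed and mixed laws [20, 21], or the worst case over all laws with given mean and covariance [19]. In each case the criterion depends on $x$ through a few linear forms and one quadratic form. This fails for independent non-normal factors, and Theorem 7 shows that no bounded number of quadratic forms, fixed in advance, can repair it.

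For symmetric log-concave $\xi$, Lagoa, Li and Sznaier [15] showed that $P5(\gamma)$ is a convex program. They allow dependence that we do not, but their program changes with $\gamma$ and with the law. Under (3) convexity can fail. For example, mix a very narrow and a wide centered normal law with weights $0.9$ and $0.1$. For a suitable $t>0$, two independent copies each exceed $-t$ with probability near $0.95$, but their average does so with probability near $0.905$.

The closest work on general independent coefficients is algorithmic. Daskalakis et al. [6] gave an efficient approximation scheme for the P-model with Bernoulli coefficients on the simplex. De [8] gave a scheme for stochastic knapsack with bounded kurtosis, with time $n^{\tilde O(1/\varepsilon^2)}$. Neither treats arbitrary polyhedra or produces frontiers.

Like those papers, we use Servedio's critical index [22]. We also borrow Birnbaum's peakedness comparison [3], color-coding and random separation [1, 4], and the device, familiar from reweighted least squares [7], of reading a gradient as a vector of weights. The new step is Theorem 4, which combines these to replace a nonconvex probability by a few fixed quadratic forms on every closed convex set at once.

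Section 2 constructs $W$. Sections 3 and 4 treat $P4(\beta)$ and $P5(\gamma)$. Section 5 bounds the number of frontiers from below, and Section 6 shows that symmetry and unimodality are needed.

## 2. Some Properties of the Programs $P3(\alpha,w)$ and the Choice of Weights.

Let $\varphi_w(\alpha)$ be the unique solution of $P3(\alpha,w)$, and put

$$r_w(\alpha)=c^T\varphi_w(\alpha)-\varphi_w(\alpha)^TV(w)\varphi_w(\alpha)/\alpha .$$

The next facts are Theorems 1, 2, 4(ii) and 5(ii) of [13], applied to $V(w)$. They use only (1) and (2).

**Property 1.**

(i) *The frontier of $w$ is the set of efficient points of $X$ for maximizing $c^Tx$ and minimizing $x^TV(w)x$. It contains a point with $c^Tx=\beta^*$.*

(ii) *Let $\beta<\beta^*$, with $\beta>0$ if $0\in X$. Then $r_w(\alpha)=\beta$ for some $\alpha>0$.*

Take $\zeta_1,\dots,\zeta_k$ independent, and let $G$ be a standard normal variable independent of them. Norms are Euclidean. Write $\sigma(x)=(\sigma_1(x),\dots,\sigma_k(x))$ and

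$$p(z,t)=\Pr\{z^T\zeta\ge-t\},\qquad z\in R^k_+,\ t\ge0 .$$

Thus $\Pr\{\xi^Tx\ge\beta\}=p(\sigma(x),c^Tx-\beta)$ whenever $\beta\le c^Tx$.

By Wintner's theorem (see [9]), sums of independent symmetric unimodal variables are symmetric and unimodal. Hence $p(z,\cdot)$ is concave with values in $[\frac12,1]$, and so

$$p((1+\delta)z,t)=p\Big(z,\frac t{1+\delta}\Big)\ge p(z,t)-\frac\delta2,\qquad \delta\ge0. \tag{4}$$

If $S$ and $Y$ are independent and symmetric, $S$ is unimodal and $t\ge0$, then

$$\Pr\{S+aY\ge-t\}=\tfrac12+\tfrac12\Pr\{|S+aY|\le t\}\ \text{ is nonincreasing in } a\ge0. \tag{5}$$

This is Birnbaum's comparison. To see it, condition on $Y$: an interval of fixed length loses $S$-probability as its center moves away from zero.

Let $\Delta(\tau)$ be the supremum of the uniform distance between the distribution functions of $G$ and of $a_0G+\sum_{i\ge1}a_i\zeta_i$. The supremum is over all finite sums with laws in $\mathcal F$, $\sum_{i\ge0}a_i^2=1$, and $|a_i|\le\tau$ for $i\ge1$. Split $a_0G$ into small independent pieces. Lindeberg's theorem and (3) then give $\Delta(\tau)\to0$ as $\tau\to0$. For $\mathcal F_B$, the Berry–Esseen inequality gives $\Delta(\tau)\le6B\tau$ (see [9]).

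Fix a rational $\varepsilon\in(0,\frac12)$, and choose rational $\tau,\rho\in(0,\frac12]$ with

$$\Delta(\tau)\le\varepsilon/4,\qquad \sup_{\mathcal F}\Pr\{|\zeta|\le\rho|G|\}\le\varepsilon/4. \tag{6}$$

In the rest of the paper,

$$\nu=\tau\rho,\qquad \omega=\varepsilon\tau\nu/4,\qquad h=\lceil2\tau^{-2}(1+\log(2/\nu^2))\rceil,\qquad q=\lceil300h^2\omega^{-10}\rceil .$$

**Property 2.**

*Let $z\in R^k_+$ and $\|z\|=1$. There is $s\in[\nu,1]$ for which the following hold, where $H=\{i:z_i>\tau s\}$, $T$ is its complement, and $d_i=\max(z_i,\tau s)$.*

(i) *$|H|\le2\tau^{-2}\log(2/\nu^2)$ and $\|z_T\|\le s$.*

(ii) *Suppose $y\in R^k_+$ satisfies $y_i\le(1+\varepsilon/2)d_i$ for all $i$, and $\|y_T\|\le(1+\varepsilon/2)s$. Then $p(y,t)\ge p(z,t)-\varepsilon$ for all $t\ge0$ and all $F_1,\dots,F_k\in\mathcal F$.*

Proof: (i) Order the coordinates decreasingly, set $z_{k+1}=0$, and let $s_j^2=\sum_{i>j}z_i^2$. Take the least $j\ge0$ with $z_{j+1}\le\tau\max(s_j,\nu)$, and put $s=\max(s_j,\nu)$. For $i\le j$ we have $z_i>\tau\max(s_{i-1},\nu)\ge\tau s$. So $H=\{1,\dots,j\}$ and $\|z_T\|=s_j\le s$. The same inequality gives

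$$s_i^2+\nu^2\le(1-\tau^2/2)(s_{i-1}^2+\nu^2),\qquad i\le j .$$

Therefore $\nu^2\le2e^{-j\tau^2/2}$, which proves (i).

(ii) Put $y'=y/(1+\varepsilon/2)$, and choose $a,a'\ge0$ with $a^2+\|y'_T\|^2=(a')^2+\|z_T\|^2=s^2$. Apply (4). Then use (5) to raise the coordinates in $H$ one at a time and to add $aG$. This gives

$$p(y,t)\ge\Pr\{z_H^T\zeta_H+(y'_T)^T\zeta_T+aG\ge-t\}-\varepsilon/4 .$$

All coordinates of $y'_T$ and $z_T$ are at most $\tau s$. So the distribution functions of $(y'_T)^T\zeta_T+aG$ and $z_T^T\zeta_T+a'G$ are both within $\varepsilon/4$ of that of $sG$. Conditioning on $\zeta_H$, we get

$$p(y,t)\ge\Pr\{z^T\zeta+a'G\ge-t\}-3\varepsilon/4 .$$

If $a'=0$ we are done. Otherwise $s_j<s=\nu$, so $a'\le\nu$, $j\ge1$ and $z_1>\tau$. Deleting $a'G$ changes the event only if $|z^T\zeta+t|\le\nu|G|$. Given the other variables, this confines $\zeta_1$ to an interval of half-length at most $\rho|G|$. By unimodality and (6), its probability is at most $\varepsilon/4$. □

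We now define the weights. Let $\Gamma$ consist of $1$ and of those numbers $\omega^2+j\omega^3/4$, $j=0,1,\dots$, that do not exceed $3\omega^{-2}$. Write $[k]=\{1,\dots,k\}$. For a map $\pi:[k]\to[q]$, let $W(\pi)$ be the set of vectors

$$w_i=g(\pi(i)),\qquad i\in[k],$$

where $g:[q]\to\Gamma$ differs from $1$ at no more than $h$ points. Then $|W(\pi)|\le(q|\Gamma|)^h$.

Call a random map $\pi$ *separating* if $\Pr\{\pi(i)=\pi(j)\}\le3/q$ for all $i\ne j$. A uniformly random map is separating. The following greedy construction of a code gives a much smaller sample space.

**Property 3.**

*Let $\ell=\lceil\log_22k\rceil$. In time polynomial in $k$ and $q$ one can construct a list $\Pi$ of $q\ell$ maps $[k]\to[q]$ such that a uniformly random member of $\Pi$ is separating.*

Proof: We choose for each $i\in[k]$ in turn a word of length $q\ell$ over $[q]$, one letter at a time. While building word $i$, let $a_j$ count its agreements so far with word $j<i$. Some choice of the next letter multiplies $\sum_{j<i}2^{a_j}$ by at most $1+1/q$, and we take it. At the end this sum is at most $k(1+1/q)^{q\ell}\le8^\ell$. Hence two words agree in at most $3\ell$ positions. Each position defines one map. □

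Set $W=\bigcup_{\pi\in\Pi}W(\pi)$. Then

$$|W|\le C\lceil\log_22k\rceil,\qquad C=q(q|\Gamma|)^h .$$

For $\mathcal F_B$ we may take $\tau$ and $\rho$ of order $\varepsilon/B$. Since $|\Gamma|\le12\omega^{-5}+2$, this gives the bound on $\log C$ stated in Section 1.

**Theorem 4.**

*Let $K\subset R^k_+$ be closed and convex, and let $z\in K$. Let $y(w)$ minimize $\sum_iw_iy_i^2$ over $K$. If $\pi$ is separating, then with probability at least $\frac12$ there is $w\in W(\pi)$ such that*

$$p(y(w),t)\ge p(z,t)-\varepsilon\quad\text{for all } t\ge0 \text{ and all } F_1,\dots,F_k\in\mathcal F. \tag{7}$$

*In particular, (7) holds for some $w\in W$.*

Proof: If $z=0$, then $y(w)=0$. Otherwise we scale $K$ so that $\|z\|=1$, and take $s,H,T,d_i$ from Property 2. Note that $d_i\ge\tau\nu\ge8\omega$ and $s\ge\omega$.

We first find suitable weights that equal $1$ outside a small set. Let $u$ minimize over $K$ the continuously differentiable, strongly convex function

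$$f(u)=\omega^2\|u_H\|^2+\|u_T\|^2+2\omega^{-2}\sum_i(u_i-d_i)_+^2 .$$

Since $f(u)\le f(z)\le\omega^2+s^2\le2s^2\le2$, we have

$$u_i\le d_i+\omega\ \ (i\in[k]),\qquad \|u_T\|\le s+\omega,\qquad \|u_T\|^2\le2s^2. \tag{8}$$

It follows that $\|u\|^2\le(9/8)^2+2<4$. It also follows that

$$J=H\cup\{i\in T:u_i>\tau s\}$$

has at most $|H|+2\tau^{-2}\le h$ elements.

The partial derivatives of $f$ at $u$ have the form $2v_iu_i$. Here $v_i$ is $\omega^2$ on $H$ and $1$ on $T$, increased by $2\omega^{-2}(1-d_i/u_i)$ when $u_i>d_i$. Thus $\omega^2\le v_i\le3\omega^{-2}$ for all $i$, and $v_i=1$ for $i\notin J$.

Next let $w\in\Gamma^k$ and $y=y(w)$. The optimality conditions for $u$ and $y$ give

$$\sum_iv_iu_i(y_i-u_i)\ge0,\qquad \sum_iw_iy_i(u_i-y_i)\ge0 .$$

Adding them yields $\sum_iw_i(y_i-u_i)^2\le\sum_i(v_i-w_i)u_i(y_i-u_i)$. Since $w_i\ge\omega^2$, we obtain

$$\|y-u\|^2\le\omega^{-4}\sum_i(v_i-w_i)^2u_i^2. \tag{9}$$

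So a wrong weight matters only in proportion to $u_i^2$.

Let $D(\pi)$ be the sum of $u_i^2$ over those $i\notin J$ for which $\pi(i)\in\pi(J)$. Then $E\,D(\pi)\le12h/q$. The probability that $D(\pi)>\omega^{10}/12$, or that $\pi$ is not injective on $J$, is at most

$$\frac{144h}{q\omega^{10}}+\frac{3h^2}{2q}<\frac12 .$$

Suppose neither event occurs. For $i\in J$, choose $g(\pi(i))\in\Gamma$ within $\omega^3/4$ of $v_i$, and let $g=1$ elsewhere. The resulting $w\in W(\pi)$ satisfies

$$\sum_i(v_i-w_i)^2u_i^2\le\omega^6/4+9\omega^{-4}D(\pi)\le\omega^6 .$$

By (9), $\|y-u\|\le\omega$. By (8), $y_i\le d_i+2\omega$ and $\|y_T\|\le s+2\omega$. Since $2\omega=\varepsilon\tau\nu/2$, Property 2(ii) applies and gives (7). The last assertion follows from Property 3. □

## 3. Relationships between the Programs $P3(\alpha,w)$ and the P-Model.

If $0\in X$ and $\beta\le0$, then $\varphi_w(0)=0$ solves $P4(\beta)$. In all other cases with $\beta<\beta^*$, the rule used in [13] to select a point of the frontier remains valid.

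**Theorem 5.**

*Assume (1)–(3). Let $\beta<\beta^*$, with $\beta>0$ if $0\in X$. For each $w\in W$ choose $\alpha_w>0$ with $r_w(\alpha_w)=\beta$, and put $x_w=\varphi_w(\alpha_w)$. Then one of the points $x_w$ is an $\varepsilon$-solution of $P4(\beta)$.*

Proof: The numbers $\alpha_w$ exist by Property 1. The conditions on $\beta$ imply $x_w\ne0$. Write $|x|_w^2=x^TV(w)x$. The equation $r_w(\alpha_w)=\beta$ and the optimality of $x_w$ give, for $x\in X$,

$$\alpha_w(c^Tx_w-\beta)=|x_w|_w^2>0,\qquad \alpha_wc^T(x-x_w)\le x_w^TV(w)(x-x_w).$$

Adding, we obtain $\alpha_w(c^Tx-\beta)\le|x_w|_w|x|_w$, with equality at $x_w$. Thus $x_w/(c^Tx_w-\beta)$ minimizes $|\cdot|_w$ over

$$Y=\{x/(c^Tx-\beta):x\in X,\ c^Tx>\beta\}.$$

The set $Y$ is convex, being a linear-fractional image of a convex set. Each $\sigma_i$ is a convex function. So the closure $K$ of

$$\{z\in R^k:z\ge\sigma(y)\text{ for some }y\in Y\}$$

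is convex. Since $\sum_iw_i\sigma_i(y)^2=|y|_w^2$, the minimizer in Theorem 4 is $y(w)=\sigma(x_w)/(c^Tx_w-\beta)$.

Let $x\in X$. If $c^Tx>\beta$, put $z=\sigma(x)/(c^Tx-\beta)\in K$. For some $w\in W$,

$$\Pr\{\xi^Tx_w\ge\beta\}=p(y(w),1)\ge p(z,1)-\varepsilon=\Pr\{\xi^Tx\ge\beta\}-\varepsilon .$$

If $c^Tx\le\beta$, the objective value at $x$ is at most $\frac12$. Indeed, either $x\neq0$ and $\xi^Tx$ is atomless and symmetric about $c^Tx$, or $x=0$ and $\beta>0$. Every $x_w$ has value at least $\frac12$. As $W$ is finite, the best $x_w$ is an $\varepsilon$-solution. □

When $k=1$, all weights give the same frontier and $\varepsilon$ is arbitrary. We then recover the exact solution of the P-model in [13].

A frontier may have many linear pieces, but for a single $\beta$ it need not be traced.

**Corollary.**

*Let $A,b,c,V_i,\beta$ be rational and as in Theorem 5. A list of $|W|$ feasible points containing an $\varepsilon$-solution of $P4(\beta)$ can be computed in time $C'L^{O(1)}$, where $L$ is the input length and $C'$ depends only on $\varepsilon$ and $\mathcal F$. Given $O(\varepsilon^{-2}\log(2|W|/\chi))$ independent samples of $\xi$, one can select a $2\varepsilon$-solution from it with probability at least $1-\chi$.*

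Proof: For each $w\in W$, minimize $y^TV(w)y$ subject to

$$Ay\le\lambda b,\qquad y\ge0,\qquad \lambda\ge0,\qquad c^Ty-\beta\lambda=1 .$$

By (2), every feasible point has $\lambda>0$, so the feasible vectors $y$ form the set $Y$. An optimal pair therefore gives a point $y/\lambda\in X$ with the same objective value as $x_w$. Convex quadratic programs are solvable exactly in polynomial time [14]. The last assertion follows from Hoeffding's inequality and a union bound. □

## 4. Relationships between the Programs $P3(\alpha,w)$ and the Kataoka Model.

For normal costs, every feasible point is dominated by a point of the frontier at all levels below its mean. This survives with error $\varepsilon$.

**Theorem 6.**

*Assume (1)–(3).*

(i) *For each $x\in X$ there is a point $x'$ on the frontier of some $w\in W$ such that $c^Tx'\ge c^Tx$ and*

$$\Pr\{\xi^Tx'\ge\beta\}\ge\Pr\{\xi^Tx\ge\beta\}-\varepsilon\quad\text{for all }\beta\le c^Tx. \tag{10}$$

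*The same $x'$ serves for all $F_1,\dots,F_k\in\mathcal F$.*

(ii) *For each $\gamma\in(\frac12,1)$, the problem $P5(\gamma)$ has an optimal solution, and the frontier of some $w\in W$ contains an $\varepsilon$-solution.*

Proof: (i) Let $X'=\{y\in X:c^Ty\ge c^Tx\}$, and let $K$ be the closure of $\{z:z\ge\sigma(y)\text{ for some }y\in X'\}$. The unique minimizer $x'_w$ of $|\cdot|_w$ over $X'$ is efficient, so it lies on the frontier of $w$. Moreover $y(w)=\sigma(x'_w)$. Apply Theorem 4 with $z=\sigma(x)$. For the resulting $w$,

$$p(\sigma(x'_w),c^Tx'_w-\beta)\ge p(\sigma(x'_w),c^Tx-\beta)\ge p(\sigma(x),c^Tx-\beta)-\varepsilon .$$

(ii) By symmetry and $\gamma>\frac12$, every feasible pair satisfies $\theta\le c^Tx\le\beta^*$. Take a maximizing sequence $(x^j,\theta^j)$. We have

$$\Pr\{(\xi-c)^Tx^j\ge\theta^j-\beta^*\}\ge\gamma .$$

Suppose $x^j$ were unbounded. Dividing by $\|x^j\|$ and using Fatou's lemma, we would find a unit vector $d$ with $\Pr\{(\xi-c)^Td\ge0\}\ge\gamma$. This is impossible for a symmetric atomless variable. So the sequence has a limit point $(x,\theta)$. By Fatou's lemma again it is feasible, and hence optimal. Now apply (10) with $\beta=\theta$. □

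If the weights may be drawn at random, the dependence on $k$ disappears.

**Corollary.**

*Fix an instance satisfying (1)–(3), and let $0<\chi<1$. Draw $M=\lceil\log_2(1/(\varepsilon\chi))\rceil$ independent uniform maps $\pi_1,\dots,\pi_M:[k]\to[q]$. With probability at least $1-\chi$, the at most $CM$ frontiers given by $\bigcup_jW(\pi_j)$ contain $2\varepsilon$-solutions of $P4(\beta)$ for all $\beta\le\beta^*$ and of $P5(\gamma)$ for all $\gamma\in(\frac12,1)$.*

Proof: For each $j\ge1$ with $\gamma_j=\frac12+j\varepsilon<1$, fix an optimal pair $(x^j,\theta_j)$ of $P5(\gamma_j)$. There are fewer than $1/\varepsilon$ such pairs. By Theorem 4 and the proof above, with probability at least $1-2^{-M}/\varepsilon\ge1-\chi$ the frontiers contain, for every $j$, a point $y^j$ with

$$\Pr\{\xi^Ty^j\ge\theta_j\}\ge\gamma_j-\varepsilon .$$

They also contain a point $y^0$ with $c^Ty^0=\beta^*$.

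Let $x\in X$, $\beta\le\beta^*$, and $\bar\gamma=\Pr\{\xi^Tx\ge\beta\}$. If $\bar\gamma<\gamma_1$, then $y^0$ reaches $\beta$ with probability at least $\frac12>\bar\gamma-\varepsilon$. Otherwise take the largest $\gamma_j\le\bar\gamma$. Then $\theta_j\ge\beta$, so $y^j$ reaches $\beta$ with probability at least $\bar\gamma-2\varepsilon$. Since the points $y^j$ are finite in number, this settles $P4(\beta)$. For $P5(\gamma)$, take $(x,\beta)$ to be an optimal pair. □

## 5. The Number of Frontiers Required.

In this section $k=n$ and $\xi=c+\zeta$, where the $\zeta_i$ are independent with a common law $F$ of variance one. Thus $V(w)$ is the diagonal matrix with entries $w_i$. We also allow any positive definite matrix $Q$ in place of $V(w)$, and speak of the frontier of $Q$.

**Theorem 7.**

*Let $F$ be symmetric, unimodal, atomless and not normal. There are $\varepsilon_0,C_0>0$, depending only on $F$, with the following property. Let $Q^1,\dots,Q^N$ be positive definite matrices of order $n$. Suppose that, for $c=0$, every polytope $X\subset R^n_+$ and every $\beta<0$, one of their frontiers contains an $\varepsilon_0$-solution of $P4(\beta)$. Then*

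$$\log n\le C_0N\log(N+1).$$

*If the matrices are diagonal, then $\log n\le C_0N$.*

Proof: When $c=0$, the frontier of $Q$ consists of the minimizer of $x^TQx$ alone. We begin in two dimensions.

Let $d=(1,1)/\sqrt2$ and $e=(0,1)$. The laws of $d^T\zeta$ and $e^T\zeta$ differ; otherwise iteration and the central limit theorem would make $F$ normal. For both vectors,

$$4\int_0^\infty t\,(1-p(\cdot,t))\,dt=1 .$$

Hence $p(d,t)>p(e,t)$ for some $t>0$. Fix this $t$ and write $p(x)=p(x,t)$. This function is continuous away from the origin.

Choose a unit vector $u^0$ near $e$ with $0<u^0_1<u^0_2$ and $p(u^0)<p(d)$. Let $\psi$ be its angle with $d$. Starting from $u^0$, take $M$ steps

$$u\mapsto u'=u+\lambda(u_2,-u_1),\qquad \lambda=\tan(\psi/M).$$

The last point is $(1+\lambda^2)^{M/2}d$, which tends to $d$ as $M\to\infty$. So for large $M$ some step has $p(u')>p(u)\ge\frac12$. At this step $0<u_1<u_2$ and $u'_2>0$.

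As $R\to\infty$, $p((R,0))\to\frac12$. Choose $u''=(R,0)$ with $p(u'')<p(u')$ and $R>\|u\|^2/u_1$; then $R>u_1+u_2$. Let $Z$ be the triangle with vertices $u,u',u''$, and put

$$2\varepsilon_0=p(u')-\max(p(u),p(u''))>0 .$$

On $Z$, the point $u$ is the unique minimizer of each of $x_1^2$, $\|x\|^2$ and $(x_1+x_2)^2$. The point $u''$ is the unique minimizer of $x_2^2$.

Call a positive definite $2\times2$ matrix $Q$ *good* if the minimizer $x$ of $x^TQx$ on $Z$ has $p(x)\ge p(u')-\varepsilon_0$. We claim that there is $a\in(0,1)$ such that every good $Q$ satisfies

$$a\le|\log(Q_{11}/Q_{22})|\le1/a\qquad\text{or}\qquad Q_{12}\le-a\sqrt{Q_{11}Q_{22}}. \tag{11}$$

If not, take good matrices of trace $2$ that violate (11) with $a\to0$. Pass to a subsequence along which they and their minimizers converge. The limiting quadratic form is $2x_1^2$, or $2x_2^2$, or a convex combination of $\|x\|^2$ and $(x_1+x_2)^2$. The limiting point minimizes this form, so it is $u$ or $u''$. This contradicts the continuity of $p$, and proves the claim.

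Now place $Z$ in any two coordinates $i<i'$, set the other coordinates to zero, and take $\beta=-t$. By hypothesis, the corresponding principal submatrix of some $Q^j$ is good. Let $D=\lceil a^{-2}\rceil+2$, and label the index $i$ by the vector

$$\big(\lfloor a^{-1}\log Q^j_{ii}\rfloor \bmod D\big)_{j=1}^N .$$

The first alternative in (11) forces the labels of $i$ and $i'$ to differ. For diagonal matrices the second alternative is impossible, so $n\le D^N$.

In general, some set of at least $n/D^N$ indices has a common label. Color each pair in this set by a $j$ for which the second alternative holds. Suppose $D$ indices were monochromatic. Scale the corresponding principal submatrix to have unit diagonal. The sum of its entries would be at most $D-aD(D-1)<0$, contrary to positive definiteness.

The standard bound in Ramsey's theorem says that every $N$-coloring of the pairs of $(N+1)^{ND}$ points has $D$ monochromatic points. Therefore $n\le D^N(N+1)^{ND}$. □

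## 6. The Role of Symmetry and Unimodality.

Finally, we drop (3). Let the $\zeta_i$ be independent with a common law $F$ of mean zero and variance one, atoms being allowed.

Increasing variance is a known source of hardness for normal chance constraints at probability levels below $\frac12$; see [11, Proposition 12]. We show that one coefficient that is not symmetric and unimodal produces the same effect above $\frac12$.

**Theorem 8.**

*Suppose $F$ is not both symmetric and unimodal. There are $\varepsilon_0>0$, a rational $\beta<0$, and a choice of sign such that the following hold for $\xi=(\pm\zeta_1,\zeta_2,\dots,\zeta_n)$, for which $\beta^*=0$.*

(i) *For all large $n$ there is a segment $X\subset R^n_+$ such that no frontier of a positive diagonal matrix contains an $\varepsilon_0$-solution of $P4(\beta)$.*

(ii) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm produces, for each rational polytope $X\subset R^n_+$, a list of feasible points containing an $\varepsilon_0$-solution of $P4(\beta)$.*

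*Both statements remain true if every feasible point is required to have objective value above $\frac12$.*

Proof: Let $\Phi$ be the standard normal distribution function, and put

$$\psi_\pm(v,t)=\Pr\{\pm\zeta_1+\sqrt v\,G\ge-t\}=E\,\Phi\big((t\pm\zeta_1)/\sqrt v\big),\qquad v>0 .$$

These functions are smooth and satisfy $\partial_v\psi_\pm=\frac12\partial_t^2\psi_\pm$. We claim that, for one of the signs, there is a point with

$$t>0,\qquad \psi_\pm>\tfrac12,\qquad \partial_v\psi_\pm>0. \tag{12}$$

Suppose not, and fix $t>0$. By dominated convergence, $\sqrt v\,(\psi_\pm-\frac12)\to t/\sqrt{2\pi}$ as $v\to\infty$. So $\psi_\pm>\frac12$ for large $v$. While it exceeds $\frac12$, it cannot fall as $v$ decreases. Therefore $\psi_\pm>\frac12$ and $\partial_v\psi_\pm\le0$ for all $v,t>0$.

Let $t\to0$ and use $\psi_+(v,0)+\psi_-(v,0)=1$. We get $E\,\Phi(\lambda\zeta_1)=\frac12$ for every $\lambda>0$. Differentiation gives

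$$E\big[\zeta_1e^{-\lambda^2\zeta_1^2/2}\big]=0,\qquad\lambda>0 .$$

By uniqueness of Laplace transforms, $F$ is symmetric. Also, $\psi_-(v,\cdot)$ is concave on $(0,\infty)$, and it tends to $F$ at continuity points as $v\to0$. So $F$ is unimodal. This contradiction proves the claim.

Condition (12) is open. We may therefore fix the sign, a rational $t>0$, and rationals $0<\lambda<a$ such that $\psi=\psi_\pm(\cdot,t)$ satisfies $\psi>\frac12$ and $\psi'\ge\mu>0$ on

$$I=[2a^2,\ 2a^2+2\lambda^2].$$

Let $\beta=-t$. Consider points with $x_1=1$ and with $v=\sum_{i\ge2}x_i^2$ in a compact subset of $(0,\infty)$. By Lindeberg's theorem, uniformly over such points,

$$\Pr\{\xi^Tx\ge\beta\}=\psi(v)+o(1)\qquad\text{as }\max_{i\ge2}|x_i|\to0. \tag{13}$$

By [2, 18], there is $\vartheta\in(0,1)$ such that it is NP-hard to find a cut in a graph with at least $1-\vartheta$ times the maximum number of edges. Put $\varepsilon_0=\vartheta\lambda^2\mu/2$.

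(i) Let $X$ consist of the points with $x_1=1$, $x_2=\dots=x_n\ge0$ and $v\in I$. Every positive diagonal matrix selects the endpoint with the smaller $v$. By (13), the other endpoint is better by at least $2\lambda^2\mu-o(1)$, which exceeds $\varepsilon_0$ for large $n$.

(ii) Take a graph with $M$ edges and no isolated vertices. Give each vertex $i$ a parameter $y_i\in[0,1]$. Let $X$ consist of the points with the following coordinates:

* $x_1=1$;
* one coordinate $y_i/M$ for each vertex $i$;
* for each edge $ij$, $M$ coordinates equal to $(a+\lambda(y_i-y_j))/M$ and $M$ coordinates equal to $(a-\lambda(y_i-y_j))/M$.

This is a rational polytope in the nonnegative orthant, with a description of polynomial size. Put $\kappa(y)=M^{-1}\sum_{ij}(y_i-y_j)^2$, the sum being over the edges. Then $v=2a^2+2\lambda^2\kappa(y)+O(1/M)$. By (13), the objective value is

$$\psi\big(2a^2+2\lambda^2\kappa(y)\big)+o(1),$$

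uniformly as $M\to\infty$.

Since $\kappa$ is convex, $y$ can be rounded one coordinate at a time to a $0$–$1$ vector without lowering $\kappa$. Thus $\kappa^*=\max\kappa$ is the largest fraction of edges in a cut, and $\kappa^*\ge\frac12$. For large $M$, an $\varepsilon_0$-solution has

$$\kappa(y)\ge\kappa^*-\vartheta/4-o(1)\ge(1-\vartheta)\kappa^* .$$

Rounding every point of the list and keeping the best cut would therefore solve an NP-hard problem. Graphs of bounded size are handled by enumeration.

In both constructions, (13) shows that all feasible points have objective value above $\frac12$ once the instance is large enough. □

Theorems 5, 7 and 8, together with the normal case in [13], give the classification stated in Section 1.
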